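# Limits of Learning for Joint Beamforming and Antenna Selection: From Branch and Bound to a Size Threshold for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are attractive for joint beamforming (BF) and antenna selection (AS) because one model can be run with any number of users. This work determines how large such a model must be to outperform the simplest classical rules. We consider Rayleigh channels in which the numbers of users $M$, antennas $N$ and active antennas $L$ grow in proportion. Let $b$ be the product of the depth, width and numerical precision of the GNN. First, we prove that if $b=o(M)$, then for any weights and any local operations, the GNN's beamformers are asymptotically no better than maximum ratio transmission, and its selected antennas are no better than the $L$ strongest ones. The second statement holds even for the best of $e^{o(M)}$ networks followed by an exact BF solver. Second, we show that the threshold is sharp in order. An explicit network with $b=O(M)$ approaches the optimal power, and it multiplies the selection gain by a closed-form factor that is unbounded at full load and high SINR. Third, we show that branch and bound (B&B) needs $\binom NL^{1-o(1)}$ nodes to certify optimality, however its branching decisions are learned.

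## I. Introduction

A base station with fewer radio frequency chains than antennas must decide which antennas to use and how to beamform over them. The resulting joint BF&AS problem is combinatorial. It has long been handled by sparse approximation and greedy selection; see, e.g., [2], [12].

Shrestha, Fu and Hong [1] gave an exact B&B method for this problem and accelerated it with a GNN defined on the antenna–user graph. A central reason for using a GNN is that its parameters do not depend on $(N,M,L)$, so a model trained on small systems can be deployed on large ones. The same argument supports much other work on learning for wireless systems [3]–[5].

A model that can be run at every size need not be useful at every size. The guarantee in [1] is expressed in terms of the best training loss that the GNN can attain, and whether this loss can be small is left as an assumption. Experiments in [6], [7] show that standard GNN precoders generalize poorly across numbers of users. They do not reveal whether better training or different layers could remove the difficulty.

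**Contributions.** We study the formulation of [1] with perfect channel state information (CSI), under the Rayleigh model used in its simulations.

- **Exact Limits of Size-Independent GNNs.** Our main result identifies the best performance of all GNNs with depth × width × precision $o(M)$. For BF, it is that of maximum ratio transmission (MRT). For AS, it is that of choosing the antennas with the largest channel norms. The bounds hold on typical channels, allow unlimited training and local computation, and use no complexity-theoretic assumption.

- **A Matching Construction.** Both limits are exceeded by an explicit polynomial-time network of size $O(M)$. Take $L=M$ and SINR target $10$, as in the main learning experiments of [1]. A network of size $o(M)$ then finds no feasible beamformer within any fixed power budget, and it obtains less than a quarter of the available selection gain.

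- **A Lower Bound for B&B.** On the exponential scale, certifying optimality by B&B is as costly as exhaustive search. This holds for every branching rule, even with a stronger relaxation than the one in [1].

**Related Works.** The view of a GNN as a distributed protocol appears in [3], [8]. Loukas [8] used it to prove depth–width lower bounds for graph problems on worst-case inputs. Our inputs are random, and we determine the optimal performance of the whole class. That CSI feedback must grow with the array size is classical [9], and precoding with prescribed patterns of local CSI is studied in [10]. Here, every antenna knows its own channels exactly, and the messages are arbitrary and interactive. Norm-based selection in large arrays is analyzed in [11]. Lower bounds for B&B are known for random knapsack problems [13] and for learned rules on constructed integer programs [14].

Several of our tools have close predecessors. The connection between spectral statistics and signed cycles is known for a single random matrix [17]; we need it uniformly over exponentially many submatrices. We isolate cycles by color coding [18]. Our two-party estimate is related to Gaussian arguments for the gap-Hamming problem [15], and especially to the level-one bound of Girish, Sinha, Tal and Wu [16]; we need a version for exponentially rare events. The use of weak Gaussian observations to remove correlations comes from [19], [20].

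**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. $H_{\mathcal S}$ contains the rows of $H$ indexed by $\mathcal S$. The positive and negative parts of a vector are $v_+$ and $v_-$. Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $M\to\infty$. Random $o(\cdot)$ terms are understood in probability.

## II. Background

### A. Joint BF&AS

Let $H=[h_1,\dots,h_M]\in\mathbb C^{N\times M}$ be the channel matrix and $W=[w_1,\dots,w_M]$ the beamformers. The problem is

$$
\begin{aligned}
\min_W\ &\|W\|_F^2\\
\text{s.t. }\ &\frac{|h_m^Hw_m|^2}{\sum_{l\ne m}|h_m^Hw_l|^2+\sigma^2}\ge\gamma,\quad m\in[M],\\
&W\text{ has at most }L\text{ nonzero rows}.
\end{aligned}\tag{1}
$$

Throughout, $\mathcal S$ is a set of $L$ antennas, and $P(\mathcal S)\in(0,\infty]$ is the least power attainable using these antennas. It can be computed by a second-order cone program (SOCP). The optimum of (1) is $P^\star=\min_{\mathcal S}P(\mathcal S)$.

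The following assumption applies to all our results.

**Assumption 1.** The entries of $H$ are i.i.d. $\mathcal{CN}(0,1)$. The quantities $c=M/L\in(0,1]$, $\kappa=N/L>1$, $\gamma>0$ and $\sigma^2>0$ are fixed as $M\to\infty$.

We use the constants

$$
\beta=\frac{\gamma}{1+\gamma},\quad u=1-c\beta,\quad\theta=c\beta^2,\quad\lambda_0=\frac\gamma u,\quad d=\frac{\beta(1-\beta)u}{1-\theta}.
$$

The value $P_0=\sigma^2c\lambda_0$ is the familiar large-system power without selection; cf. [23].

### B. Uplink–Downlink Duality

For a matrix $A=[a_1,\dots,a_M]$ and a positive vector $\boldsymbol\lambda$, write $G=A^HA$, $\Lambda=\mathrm{Diag}(\boldsymbol\lambda)$ and

$$
K(\boldsymbol\lambda)=\Lambda^{1/2}A^H(I+A\Lambda A^H)^{-1}A\Lambda^{1/2}=I-(I+\Lambda^{1/2}G\Lambda^{1/2})^{-1}.
$$

The ratio $K_{mm}/(1-K_{mm})$ is the SINR of user $m$ in the dual uplink.

**Lemma 1 ([21], [22]).** *The BF problem with channel $\sqrt L\,A$ is feasible if and only if some $\boldsymbol\lambda$ has $K_{mm}(\boldsymbol\lambda)\ge\beta$ for all $m$. In that case the equations $K_{mm}=\beta$ have a unique positive solution $\boldsymbol\lambda^\star$, and the least power is $(\sigma^2/L)\sum_m\lambda^\star_m$. If $K_{mm}(\boldsymbol\lambda)\ge\beta$ for all $m$, then $\boldsymbol\lambda^\star\le\boldsymbol\lambda$. If $K_{mm}(\boldsymbol\lambda)\le\beta$ for all $m$, then $\boldsymbol\lambda^\star\ge\boldsymbol\lambda$.*

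### C. Two Classical Rules

*1) MRT:* Take $W=\sqrt{p/(LM)}\,H_{\mathcal S}$ on a fixed set $\mathcal S$. The power tends to $p$, and all SINRs tend to $p/(c(p+\sigma^2))$. The least power for MRT is therefore

$$
P_{\rm MRT}=\frac{\sigma^2c\gamma}{1-c\gamma}\ \text{ if }c\gamma<1,\qquad P_{\rm MRT}=\infty\ \text{ otherwise}.
$$

Note that $P_{\rm MRT}>P_0$.

*2) The Norm Rule:* Select the $L$ rows of $H$ with the largest norms.

To compare selection rules, let $Z\sim\mathcal N(0,1)$, define $t_\kappa$ by $\Pr(Z\ge t_\kappa)=1/\kappa$, and put $e_\kappa=\mathbb E[Z\mid Z\ge t_\kappa]$. The *selection gain* is

$$
\mathrm{Gain}(\mathcal S)=\frac{\sqrt M}{e_\kappa}\Big(1-\frac{P(\mathcal S)}{P_0}\Big).
$$

As we will see, a fixed set has gain $o(1)$, and the norm rule has gain $1+o(1)$.

### D. The Effect of Selection on Power

Let $K_{\mathcal S}=K(\lambda_0\mathbf 1)$ for $A=H_{\mathcal S}/\sqrt L$, and define

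$$
X(\mathcal S)=\frac{\mathrm{Tr}\,K_{\mathcal S}-\mathbb E\,\mathrm{Tr}\,K_{\mathcal S}}{d\sqrt c}.
$$

Call a random set $\widehat{\mathcal S}$ *isotropic* if the law of $H_{\widehat{\mathcal S}}$ is unchanged by right multiplication with any fixed unitary matrix. Fixed sets and the norm rule are isotropic.

**Lemma 2.** *The following hold w.h.p.:*

*(a) Uniformly over all $\mathcal S$, $X(\mathcal S)=O(\sqrt M)$ and $\mathrm{Gain}(\mathcal S)\le X(\mathcal S)/(e_\kappa\sqrt L)+o(1)$.*

*(b) For a given isotropic rule, $\mathrm{Gain}(\widehat{\mathcal S})=X(\widehat{\mathcal S})/(e_\kappa\sqrt L)+o(1)$, and its dual vector satisfies $\boldsymbol\lambda^\star\le2\lambda_0\mathbf 1$.*

The proof is in Appendix A. In particular, $P^\star=(1+O(M^{-1/2}))P_0$ w.h.p. Thus, the gain measures everything that AS can save in this regime.

## III. The Cost of Optimal Joint BF&AS via B&B

A B&B node specifies a set $\mathcal A$ of included antennas and a set $\mathcal B$ of excluded antennas. Branching decides one more antenna. Consider the perspective relaxation [24] at a node:

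$$
\begin{aligned}
\Phi(\mathcal A,\mathcal B)=\min_{W,z}\ &\sum_n\|W(n,:)\|^2/z_n\\
\text{s.t. }\ &\text{the SINR constraints in (1)},\\
&z\in[0,1]^N,\quad \mathbf 1^Tz\le L,\quad z_{\mathcal A}=\mathbf 1,\quad z_{\mathcal B}=\mathbf 0.
\end{aligned}\tag{2}
$$

Here, $z_n=0$ forces row $n$ to vanish. The bound $\Phi$ is at least as strong as the bound used by the B&B method of [1], which drops the cardinality constraint.

Call a tree an *$\epsilon$-certificate* if each terminal node either contains at most one $L$-subset or satisfies $\Phi\ge(1-\epsilon)P^\star$. Any B&B method that proves a relative gap of $\epsilon$, using node bounds no stronger than $\Phi$, produces such a tree.

**Theorem 1.** *Let $\epsilon_M\to0$. W.h.p., every $\epsilon_M$-certificate has at least $\binom NL^{1-o(1)}$ terminal nodes.*

The proof is in Appendix B. The tree may be chosen with full knowledge of $H$ and of the optimal solution. Hence, learned branching and learned node ordering cannot improve the exponent. We next consider learning methods that give up the certificate.

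## IV. The Limits of Joint BF&AS via GNNs

### A. Preliminaries: The Network Model

As in [1], the graph has one vertex for each antenna and each user. The edge between antenna $n$ and user $m$ carries $H_{nm}$. Thus, an antenna holds a row of $H$, and a user holds a column.

**Definition 1 ($b$-bit network).** All vertices share a random seed independent of $H$. In each layer, every vertex publishes a binary string of prescribed length. The string is an arbitrary measurable function of that vertex's row or column, the seed, and all strings from earlier layers. Each vertex publishes at most $b$ bits in total. The network may output:

- a set $\widehat{\mathcal S}$, which is any function of the strings and the seed;
- a matrix $W$, whose $n$th row is any function of $H(n,:)$, the strings and the seed.

A message-passing GNN with $D$ layers, embedding dimension $E$ and $Q$ bits per coordinate has $b=DEQ$. Its weights may depend on the problem size. Vertex identifiers, random features, attention over neighbors and global pooling are all allowed.

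Hidden edge states are also allowed if they are updated from their previous values and the vertex embeddings, since both endpoints can recompute them. Only the embeddings have finite precision. Some such restriction is necessary, because one real number can encode a whole row.

### B. Beamforming

**Theorem 2.** *Let $b=o(M)$, and fix $p<P_{\rm MRT}$. For every sequence of $b$-bit networks, the probability that the output $W$ is feasible for (1) and satisfies $\|W\|_F^2\le p$ tends to zero.*

The proof is in Appendix C. In particular, if $\gamma\ge L/M$, such a network fails under every fixed power budget, although the optimal power tends to the finite value $P_0$.

### C. Antenna Selection

One can avoid Theorem 2 by using the GNN only to select antennas and leaving BF to an SOCP solver. The next theorem covers this approach.

**Theorem 3.** *Let $b=o(M)$, and take any collection of $e^{o(M)}$ $b$-bit networks, chosen independently of $H$. W.h.p., their outputs simultaneously satisfy*

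$$
\mathrm{Gain}(\widehat{\mathcal S})\le1+o(1).
$$

*The norm rule has gain $1+o(1)$.*

Counting information cannot prove this theorem. The optimal set is described by one bit per antenna, so the network has room to announce it. We must show that the network cannot find it.

To this end, define $C_1(\mathcal S)=(\|H_{\mathcal S}\|_F^2-LM)/\sqrt{LM}$. For $k\ge2$, define the cycle sum

$$
C_k(\mathcal S)=(LM)^{-k/2}\sum_{\substack{n_1,\dots,n_k\in\mathcal S\\ \text{distinct}}}\ \sum_{\substack{m_1,\dots,m_k\in[M]\\ \text{distinct}}}\ \prod_{i=1}^kH_{n_im_i}\overline{H_{n_{i+1}m_i}},
$$

where $n_{k+1}=n_1$. Reversing a cycle conjugates its term, so $C_k$ is real.

**Lemma 3.** *The cycle sums approximate $X$ uniformly:*

$$
\lim_{k_0\to\infty}\limsup_{M\to\infty}\frac1{\sqrt M}\,\mathbb E\max_{\mathcal S}\Big|X(\mathcal S)-\sum_{k=1}^{k_0}(-\sqrt\theta)^{k-1}C_k(\mathcal S)\Big|=0.
$$

**Lemma 4.** *Fix $k\ge2$ and $\varepsilon>0$, and let $b=o(M)$. Uniformly over all $b$-bit networks,*

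$$
\Pr\big(|C_k(\widehat{\mathcal S})|\ge\varepsilon\sqrt M\big)\le e^{-\Omega(M)}.
$$

The two lemmas and Theorem 3 are proved in Appendices D and E. The term $C_1$ measures channel energy, and the longer cycles measure how the selected channels interfere. A small network can improve only the first term.

**Remark 1.** The collection in Theorem 3 can represent a shortlist of $e^{o(M)}$ sets that are all evaluated exactly. It can also represent $o(M)$ bits of arbitrary side information about $H$, with one network for each possible value. Hence, the theorem covers a tree search that makes $o(M)$ calls to a fixed GNN, even if each call receives a few solver-generated scalars of fixed precision.

### D. A Matching Network

Define

$$
\alpha(\theta)=\int_0^1\sqrt{\frac{1+\theta q}{(1-\theta q)^3}}\,dq=\frac1\theta\left(2\sqrt{\frac{1+\theta}{1-\theta}}-\arcsin\theta-2\right).
$$

We have $\alpha(\theta)>1$, and $\alpha(\theta)\to\infty$ as $\theta\to1$.

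The following rule scans the antennas once. Write $x_n=H(n,:)^H$. Suppose that $j$ antennas have been accepted. Put $q=j/L$ and $G_j=L^{-1}\sum_{n\text{ accepted}}x_nx_n^H$, and let

$$
R_j=\Big((1-q\beta)I+\frac\beta uG_j\Big)^{-1},\qquad B_j=\frac{(1-\theta q)R_j^2-c\beta R_j}{u}.\tag{3}
$$

**Algorithm 1 (accuracy parameter $\delta>0$).**

1. Each antenna multiplies its row by a common Haar unitary matrix. Steps 2 and 3 use these rotated rows.
2. Each antenna publishes its row through a fixed, odd, finite-level quantizer for real and imaginary parts, with mean squared error at most $\delta^2$ per entry.
3. For $n=1,\dots,N$, and until $L$ antennas are accepted, antenna $n$ computes $\widehat B_j$ from (3) using the quantized accepted rows. It announces acceptance if
$$x_n^H\widehat B_jx_n-\mathrm{Tr}\,\widehat B_j\ge(t_\kappa-\delta)\|\widehat B_j\|_F.$$
4. Any remaining places are filled arbitrarily. The selected antennas apply regularized zero forcing to the quantized channel, after undoing the rotation.

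**Theorem 4.** *For every $\varepsilon>0$, Algorithm 1 with a sufficiently small $\delta$ is a network with $b=O(M)$ and polynomially many arithmetic operations. W.h.p., it outputs a set with $\mathrm{Gain}(\widehat{\mathcal S})\ge\alpha(\theta)-\varepsilon$ and a feasible $W$ with $\|W\|_F^2\le(1+\varepsilon)P^\star$.*

The proof is in Appendix F, which also specifies the precoder in Step 4. Theorems 2–4 give the following picture.

| Bits per vertex | Least power of the network's own BF | Best selection gain |
|---|---|---|
| $o(M)$ | $P_{\rm MRT}$ | $1$ |
| A large constant times $M$ | Arbitrarily close to $P_0$ | At least $\alpha(\theta)-\varepsilon$ |

For $L=M$ and $\gamma=10$, we have $P_{\rm MRT}=\infty$, $\theta=100/121$ and $\alpha(\theta)\approx4.25$.

**Remark 2.** The method MINIMAL of [1] is not itself covered by Theorem 3. It supplies entire SOCP solutions to its GNN, and it may call the GNN on the order of $N$ times or more. Theorem 3 shows that a method of this kind needs at least one of these two ingredients to outperform the norm rule at scale. Similarly, layers that compute all inter-user products $h_m^Hw_l$, as in [6], carry $M$ numbers per user. They therefore lie outside the class in Theorem 2.

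## V. Conclusion and Discussion

For joint BF&AS on Rayleigh channels, a GNN needs depth × width × precision of order $M$ to improve on MRT or on the norm rule. Below that order, no choice of training data, weights or local operations helps. At that order, an explicit network improves on both rules. Certifying optimality by B&B remains as hard as enumeration on the exponential scale.

These results are asymptotic and concern i.i.d. channels with a common SINR target. They do not exclude useful gains in small systems, or on correlated channels with low-dimensional structure. The construction in Theorem 4 uses the full freedom of Definition 1, and we do not show that training a particular architecture finds it. Imperfect CSI and the exact trade-off at intermediate values of $b/M$ remain open.

## Appendix A: Gaussian Tools and Proof of Lemma 2

### A. Standard Facts

We use the following facts about standard real Gaussian vectors. They apply to $H$ after scaling its real and imaginary parts.

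- **(G1)** An $\ell$-Lipschitz function has variance at most $\ell^2$. It differs from its mean by more than $s\ell$ with probability at most $2e^{-s^2/2}$. Hence, any $e^{O(M)}$ such functions are w.h.p. all within $O(\ell\sqrt M)$ of their means.
- **(G2)** For $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f\|\big\|_{L^p}$, where $C$ is absolute [25].
- **(G3)** A law with relative entropy $w$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2w$ [26].
- **(G4)** Let $g,g'$ be jointly Gaussian with standard marginals and cross-covariance of norm at most $\rho$. Centered vector-valued functions then satisfy $|\mathbb E\langle f(g),f'(g')\rangle|\le\rho\|f\|_{L^2}\|f'\|_{L^2}$ [27].

The event $\mathcal E_0=\{\|H\|\le3\sqrt N\}$ has probability $1-e^{-\Omega(M)}$.

### B. Smoothness and Means

Let $A=\mathrm{Diag}(\sqrt z)H/\sqrt L$ with $z\in[0,1]^N$. Let $K=K(\lambda\mathbf 1)$ for a bounded scalar $\lambda>0$, and put

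$$
\mathcal M=\begin{bmatrix}I&-\sqrt\lambda A^H\\ \sqrt\lambda A&I\end{bmatrix}.\tag{4}
$$

Since $\mathcal M-I$ is skew-Hermitian, $\|\mathcal M^{-1}\|\le1$. Moreover, $\det\mathcal M=\det(I+\lambda G)$, and the upper left block of $\mathcal M^{-1}$ is $I-K$. Differentiating with respect to $H$ gives three bounds:

- $K$ is $O(M^{-1/2})$-Lipschitz in Frobenius norm;
- $\log\det\mathcal M$ and $\mathrm{Tr}\,K^j$, for fixed $j$, have gradients of norm $O(1)$;
- the Hessian of $\mathrm{Tr}\,K$ has spectral norm $O(1/M)$.

The diagonal entries of $K^j$ have equal means and variances $O(1/M)$. By (G1), w.h.p. and simultaneously for any $e^{O(M)}$ prescribed pairs $(z,\lambda)$,

$$
\Big\|\mathrm{diag}(K^j)-\frac{\mathbb E\,\mathrm{Tr}\,K^j}{M}\mathbf 1\Big\|=O(1),\qquad|\mathrm{Tr}\,K^j-\mathbb E\,\mathrm{Tr}\,K^j|=O(\sqrt M).\tag{5}
$$

Next, let $G$ be formed from a fixed set of $qL\le L$ rows, and put $\bar m=\mathbb E\,\mathrm{Tr}(sI+G)^{-1}/M$. The Sherman–Morrison formula gives

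$$
1=s\bar m+\frac qc\,\mathbb E\frac{y}{1+y},\qquad y=\frac{x^H(sI+G')^{-1}x}{L},
$$

where $G'$ omits the row $x^H$. The variable $y$ has mean $c\bar m+O(1/M)$ and variance $O(1/M)$. Therefore,

$$
1=s\bar m+\frac{q\bar m}{1+c\bar m}+O(1/M),\tag{6}
$$

uniformly in $q$ and in $s$ on compact subsets of $(0,\infty)$. The main term on the right has slope at least $s$ in $\bar m$. Hence, $\bar m$ is within $O(1/M)$ of the positive solution of the exact equation. Its derivatives in $s$ also converge, because derivatives of every order are bounded.

Let $\beta(\lambda)\in(0,1)$ solve $\lambda(1-\beta(\lambda))(1-c\beta(\lambda))=\beta(\lambda)$. Then $\beta(\lambda_0)=\beta$ and $\lambda_0\beta'(\lambda_0)=d$. Taking $q=1$ and $s=1/\lambda$ in (6) gives

$$
\mathbb E\,\mathrm{Tr}\,K(\lambda\mathbf 1)=\beta(\lambda)M+O(1),\qquad d_M:=\frac{\mathbb E\,\mathrm{Tr}(K_{\mathcal S}-K_{\mathcal S}^2)}M\to d.\tag{7}
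$$

### C. Stability of the Dual Vector

**Lemma 5.** *Suppose that $\|A\|\le C$, $\lambda\in[1/C,C]$, and $\boldsymbol\lambda^\star$ exists. Let $r=\mathrm{diag}\,K(\lambda\mathbf 1)-\beta\mathbf 1$. Then $\|(\lambda\mathbf 1-\boldsymbol\lambda^\star)_+\|=O(\|r_+\|)$. If also $\boldsymbol\lambda^\star\le C\mathbf 1$, then $\|(\boldsymbol\lambda^\star-\lambda\mathbf 1)_+\|=O(\|r_-\|)$.*

*Proof.* View $\psi=\log\det(I+A\Lambda A^H)$ as a function of $\log\boldsymbol\lambda$. Its gradient is $\mathrm{diag}\,K$, and

$$
w^T\nabla^2\psi\,w=\tfrac12\sum_{m,l}|K_{ml}|^2(w_m-w_l)^2+\sum_m[K-K^2]_{mm}w_m^2.
$$

Also,

$$
[K-K^2]_{mm}=\lambda_ma_m^H(I+A\Lambda A^H)^{-2}a_m.\tag{8}
$$

For the first claim, let $\boldsymbol\lambda'=\min(\boldsymbol\lambda^\star,\lambda\mathbf 1)$ and $w_m=\log(\lambda/\lambda'_m)\ge0$. Along the logarithmic segment from $\boldsymbol\lambda'$ to $\lambda\mathbf 1$, all weights are bounded. If $w_m>0$, the $m$th weight is at least $\lambda^\star_m$. Since $\lambda^\star_m\|a_m\|^2\ge\beta$, the quantity (8) is $\Omega(1)$ for these $m$.

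Lowering the other weights increases $K_{mm}$, so $K_{mm}(\boldsymbol\lambda')\ge\beta$ whenever $w_m>0$. Integrating the Hessian gives

$$
\Omega(\|w\|^2)\le\langle\mathrm{diag}\,K(\lambda\mathbf 1)-\mathrm{diag}\,K(\boldsymbol\lambda'),w\rangle\le\|r_+\|\|w\|.
$$

This proves the first claim, since $(\lambda-\lambda^\star_m)_+\le\lambda w_m$.

For the second claim, use $\boldsymbol\lambda'=\max(\boldsymbol\lambda^\star,\lambda\mathbf 1)$ and $w_m=\log(\lambda'_m/\lambda)$. If $w_m>0$, then $K_{mm}(\boldsymbol\lambda')\le\beta$, and the $m$th weight on the segment is at least $\lambda_m^\star/C^2$. The same argument applies. ∎

### D. Proof of Lemma 2

Work on $\mathcal E_0$ and the event (5), which gives $X=O(\sqrt M)$. The function $T(\boldsymbol\lambda)=\mathrm{Tr}\,K(\boldsymbol\lambda)=L-\mathrm{Tr}(I+A\Lambda A^H)^{-1}$ is concave, with Hessian of norm $O(1)$. Its derivative $\lambda_m\partial_mT$ equals (8). Moreover,

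$$
T(\boldsymbol\lambda^\star)=\beta M,\qquad T(\lambda_0\mathbf 1)=\beta M+d\sqrt c\,X+O(1).
$$

Write $\lambda_m^\star=\lambda_0(1+v_m)$ and $[K_{\mathcal S}-K_{\mathcal S}^2]_{mm}=d_M+\eta_m$. Then $\|\eta\|=O(1)$ and $\mathrm{Gain}=-\sum_mv_m/(e_\kappa\sqrt M)$.

**(a)** We may assume that $\mathcal S$ is feasible. Lemma 5, (5) and (7) give $\|v_-\|=O(1)$, so $\|v_-\|_1=O(\sqrt M)$.

Only $O(M^{1/3})$ indices have $|\eta_m|>M^{-1/6}$. Obtain $\tilde v$ by setting those coordinates of $v$ to zero. This changes $(I+A\Lambda A^H)^{-1}$ by a matrix of rank $O(M^{1/3})$ and norm at most one. By concavity,

$$
\beta M-O(M^{1/3})\le T(\lambda_0(\mathbf 1+\tilde v))\le T(\lambda_0\mathbf 1)+\sum_m(d_M+\eta_m)\tilde v_m.
$$

Since $\|\tilde v\|_1=\sum_m\tilde v_m+O(\sqrt M)$, we obtain

$$
(d_M+M^{-1/6})\sum_m\tilde v_m\ge-d\sqrt c\,X-O(M^{1/3}).
$$

Each removed coordinate is at least $-1$. Hence, $\sum_mv_m\ge-\sqrt c\,X-o(\sqrt M)$, which proves (a).

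**(b)** For an isotropic set, the eigenvectors of $G$ can be taken to be Haar distributed and independent of its eigenvalues. Concentration on the sphere gives, w.h.p.,

$$
\max_m\big|[K^j]_{mm}-\mathrm{Tr}\,K^j/M\big|=O\big(\sqrt{\log M/M}\big)\tag{9}
$$

for $K=K(\lambda\mathbf 1)$ and any prescribed $\lambda$ and $j$.

Put $\tau=M^{-2/5}$. At $\lambda=\lambda_0(1\pm\tau)$, we have $\mathrm{Tr}\,K/M=\beta\pm d\tau+o(\tau)$. By (9) and Lemma 1, the set is feasible and $\|v\|_\infty\le\tau$. Taylor expansion of $T$ now gives

$$
0=d\sqrt c\,X+d_M\sum_mv_m+O(1+\|v\|+\|v\|^2).
$$

Since $\|v\|^2\le M^{1/5}$, this proves (b). ∎

## Appendix B: Proof of Theorem 1

Call $\mathcal S$ *good* if it is feasible and its dual vector is at most $2\lambda_0\mathbf 1$. By Lemma 2(b) and Markov's inequality, w.h.p. at least half of all $L$-subsets are good.

Fix a small $\delta>0$ and put $k=\lceil\delta L\rceil$. Call a node *wide* if $L-|\mathcal A|\ge k$ and $N-L-|\mathcal B|\ge k$. A node that is not wide contains at most $\binom Nk$ subsets of size $L$. We show that a wide node containing a good set cannot be terminal.

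Let $\mathcal S$ be such a set. The node contains another set $\mathcal S'$ obtained by exchanging $k$ antennas. The vector $z=(\mathbf 1_{\mathcal S}+\mathbf 1_{\mathcal S'})/2$ is admissible in (2). With this $z$ fixed, (2) is the BF problem with channel $\mathrm{Diag}(\sqrt z)H$. Its normalized Gram matrix is $G_z=(G_{\mathcal S}+G_{\mathcal S'})/2$.

The matrix $K$ is increasing in $G$, and $G_z\succeq G_{\mathcal S}/2$. By Lemma 1, this BF problem is feasible, and its dual vector satisfies $\boldsymbol\lambda_z^\star\le4\lambda_0\mathbf 1$.

Now consider a fixed pair $\mathcal S,\mathcal S'$ differing by $k$ exchanges. We have

$$
\mathbb E\|G_{\mathcal S}-G_{\mathcal S'}\|_F^2=2kc^2=\Omega(M),
$$

and the complement of $\mathcal E_0$ contributes $o(1)$ to this expectation. The function $G\mapsto\mathrm{Tr}(I-(I+\lambda_0G)^{-1})$ is concave. It is strongly concave in Frobenius norm when $\|G\|$ is bounded. By (7), there is therefore a constant $\delta'>0$ such that $\mathbb E\,\mathrm{Tr}\,K_z(\lambda_0\mathbf 1)\ge(\beta+\delta')M$ for large $M$.

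Put $t=\beta/(\beta+\delta')<1$. Since $K_z(t\lambda_0\mathbf 1)\succeq tK_z(\lambda_0\mathbf 1)$, every diagonal entry of $K_z(t\lambda_0\mathbf 1)$ has mean at least $\beta$. By (5), the vector $r$ of Lemma 5 at $\lambda=t\lambda_0$ satisfies $\|r_-\|=O(1)$, w.h.p. for all pairs at once.

The second part of Lemma 5 gives $\mathbf 1^T\boldsymbol\lambda_z^\star\le t\lambda_0M+O(\sqrt M)$. Thus, every wide node containing a good set satisfies

$$
\Phi\le(t+o(1))P_0<(1-\epsilon_M)P^\star.
$$

Consequently, every certificate has at least $\binom NL\big/\big(2\binom Nk\big)$ terminal nodes. Since $\log\binom Nk=O(\delta\log(1/\delta))M$ and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

By fixing the seed, we may assume that the network is deterministic. Fix a small $\varepsilon>0$ and then a large integer $r$. Put $n=\lceil L/r\rceil$. If $r$ is large enough, (G1) and a union bound show that w.h.p. every submatrix of $H$ with at most $n$ rows has norm at most $(1+\varepsilon)\sqrt M$.

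Let $\mathcal E$ be the event that this bound holds, $\mathcal E_0$ holds, and the output is feasible with $\|W\|_F^2\le p$. Suppose, for a contradiction, that $\Pr(\mathcal E)$ is bounded away from zero along a subsequence.

### A. Many Users Must Have Low Interference

On $\mathcal E$, choose an $L$-set $\mathcal S$ containing the nonzero rows of $W$. Split it, in index order, into $r$ blocks of sizes $n_i\le n$. Let $H_i,W_i$ be the corresponding row blocks. Define

$$
F=\sum_iH_i^HW_i,\qquad J_m=\sum_{l\ne m}|F_{ml}|^2,\qquad\omega=\frac1{\sqrt L}\sum_i\|W_i\|_*.
$$

The Cauchy–Schwarz inequality gives $\omega^2\le p$. Also,

$$
\sum_m\sqrt{\gamma(J_m+\sigma^2)}\le\sum_m|F_{mm}|\le\|F\|_*\le(1+\varepsilon)\sqrt{LM}\,\omega.
$$

Let $\mathcal T=\{m:J_m<\omega^2-\varepsilon\}$. If $|\mathcal T|<\varepsilon M$, then

$$
(1-\varepsilon)^2c\gamma(\omega^2+\sigma^2-\varepsilon)\le(1+\varepsilon)^2\omega^2.
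$$

Because $p<P_{\rm MRT}$, the function $v\mapsto c\gamma(v+\sigma^2)-v$ is strictly positive on $[0,p]$. The last display is therefore impossible for small $\varepsilon$. Hence, $|\mathcal T|\ge\varepsilon M$ on $\mathcal E$.

### B. Fixing the Published Strings

Record all published strings and the sets $\mathcal S,\mathcal T$. Also record $\omega$ and the diagonal of $F$, rounded to precision $1/M$. This record has $o(M^2)$ bits. Some value of it occurs together with $\mathcal E$ with probability at least $e^{-B}$, where $1\le B=o(M^2)$.

Condition on that event for the rest of the proof. The law of $H$ now has relative entropy at most $B$ with respect to the Gaussian law. Writing $H_{-i}$ for the other blocks, we obtain $I(H_i;H_{-i})\le B$. Each $W_i$ is now a fixed function of $H_i$.

Put $F_i=H_i(:,\mathcal T)^HW_i$, so that $\|F_i\|_F^2=O(M)$. Let $\omega_0$ be the rounded value of $\omega$. Let $D$ consist of the rows in $\mathcal T$ of the rounded diagonal part of $F$. Both are deterministic, and

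$$
\mathbb E\Big\|\sum_iF_i-D\Big\|_F^2\le|\mathcal T|(\omega_0^2-\varepsilon)+O(1).\tag{10}
$$

### C. Different Blocks Cannot Cancel

Let $O_i=\sqrt t\,F_i+Z_i$, where the $Z_i$ are independent standard complex Gaussian matrices. The I-MMSE identity [28] states that the derivative of $I(F_i;O_i)$ in $t$ is $\mathbb E\|F_i-\mathbb E[F_i|O_i]\|_F^2$. Apply it with and without conditioning on $H_{-i}$, and subtract. This gives

$$
\int_0^{\sqrt B}\mathbb E\big\|\mathbb E[F_i|O_i,H_{-i}]-\mathbb E[F_i|O_i]\big\|_F^2\,dt=I(H_{-i};O_i)\big|_{t=\sqrt B}\le B.
$$

For each $i$, choose $t\le\sqrt B$ at which the integrand is at most $\sqrt B=o(M)$. At this value,

$$
I(H_i;O_i)\le t\,\mathbb E\|F_i\|_F^2=o(M^2).\tag{11}
$$

Let $R_i=F_i-\mathbb E[F_i|O_i]$. By the choice of $t$, we have $\mathbb E\langle R_i,Y\rangle=o(M)$ for any function $Y$ of $(O_i,H_{-i},Z_{-i})$ with $\mathbb E\|Y\|_F^2=O(M)$. This applies to $Y=R_j$ for $j\ne i$, and to $Y=\sum_jF_j-D-R_i$. Expanding $\mathbb E\|\sum_iF_i-D-\sum_iR_i\|_F^2\ge0$ yields

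$$
\mathbb E\Big\|\sum_iF_i-D\Big\|_F^2\ge\sum_i\mathbb E\|R_i\|_F^2-o(M).\tag{12}
$$

### D. Each Block Creates Interference

Given $O_i$, draw a conditionally independent copy $H_i'$ of $H_i$. Let $W_i',F_i'$ be the corresponding matrices. Then $2\mathbb E\|R_i\|_F^2=\mathbb E\|F_i-F_i'\|_F^2$.

Let $V_i,V_i'$ be the partial isometries in the polar decompositions of $W_i,W_i'$, and set

$$
\widetilde H=\begin{bmatrix}H_i(:,\mathcal T)\\H_i'(:,\mathcal T)\end{bmatrix},\quad\widetilde W=\begin{bmatrix}W_i\\-W_i'\end{bmatrix},\quad\widetilde V=\begin{bmatrix}V_i\\-V_i'\end{bmatrix}.
$$

We have $F_i-F_i'=\widetilde H^H\widetilde W$, $\|\widetilde V\|\le\sqrt2$ and $\|\widetilde V\|_F^2\le2n_i$.

By (11), the law of $\widetilde H$ has relative entropy at most $2B+I(H_i;H_i')=o(M^2)$ with respect to the standard Gaussian law. By (G3), it can be coupled to a standard complex Gaussian matrix $\Gamma$ with $\mathbb E\|\widetilde H-\Gamma\|_F^2=o(M^2)$. Write

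$$
\Gamma\widetilde H^H=|\mathcal T|I+\Delta+\Gamma(\widetilde H-\Gamma)^H,\qquad\Delta=\Gamma\Gamma^H-|\mathcal T|I.
$$

Here, $\mathbb E\|\Delta\|_F^2\le4n^2M$ and $\mathbb E\|\Gamma\|^2=O(M)$. For the test matrix $\Theta=\Gamma^H\widetilde V$, it follows that

$$
\begin{aligned}
\mathbb E\,\mathrm{Re}\langle\Theta,F_i-F_i'\rangle&\ge2|\mathcal T|\,\mathbb E\|W_i\|_*-O(n\sqrt M)\big(\mathbb E\|W_i\|_F^2\big)^{1/2}-o(M^{3/2}),\\
\mathbb E\|\Theta\|_F^2&\le2n_i|\mathcal T|+O(n^{3/2}\sqrt M).
\end{aligned}
$$

Apply $\|Y\|_F^2\ge2a\,\mathrm{Re}\langle\Theta,Y\rangle-a^2\|\Theta\|_F^2$ with $Y=F_i-F_i'$ and $a=\omega_0/\sqrt L$. Sum over $i$, using $\sum_i(\mathbb E\|W_i\|_F^2)^{1/2}\le\sqrt{rp}$. We obtain

$$
\sum_i\mathbb E\|R_i\|_F^2\ge|\mathcal T|\omega_0^2-O(M/\sqrt r)-o(M),
$$

where the constant in $O(\cdot)$ does not depend on $r$. Together with (10) and (12), this gives $\varepsilon^2\le O(r^{-1/2})+o(1)$. This is a contradiction for large $r$. ∎

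## Appendix D: Proof of Lemma 3

### A. Expansion for One Set

Distinct cycle monomials are orthonormal, and each monomial of $C_k$ occurs $k$ times. Thus, $\mathbb EC_k=0$ and $\mathbb EC_kC_l\to k\,\mathbf 1\{k=l\}$.

Let $F_\lambda$ be $\log\det(I+\lambda G)$ minus its mean, and put $\theta_\lambda=c\beta(\lambda)^2$. By [29, Theorems 1–2], $F_\lambda$ converges in law to $\mathcal N(0,-\log(1-\theta_\lambda))$. By (G1), its variance converges as well.

We next compute $\mathbb E[F_\lambda C_k]$. By Gaussian integration by parts, the correlation of $F_\lambda$ with one cycle monomial is the expectation of a Wirtinger derivative of $\log\det\mathcal M$ of order $2k$. For $k=1$, the same holds with $|H_{nm}|^2-1$ in place of the monomial.

By (4), each of the $2k$ derivatives of $\mathcal M$ has one nonzero entry. Of these entries, $k$ equal $\sqrt{\lambda/L}$ and $k$ equal $-\sqrt{\lambda/L}$. Their positions form a directed cycle. The derivative of $\log\det\mathcal M$ is therefore $-(-\lambda/L)^k$ times a sum over cyclic orders. Each term in the sum is a product of $2k$ entries of $\mathcal M^{-1}$, and exactly one term uses only diagonal entries.

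All entries of $\mathcal M^{-1}$ are bounded by one. Each off-diagonal entry has mean square $O(1/M)$, by exchangeability and $\|\mathcal M^{-1}\|\le1$. By (7) and (G1), the user and antenna diagonal entries converge in probability to $1-\beta(\lambda)$ and $1-c\beta(\lambda)$, respectively. Summing over the $(1+o(1))(LM)^k$ index tuples gives

$$
\mathbb E[F_\lambda C_k]\to(-1)^{k-1}\theta_\lambda^{k/2}.
$$

Put $f_k(\lambda)=(-1)^{k-1}\theta_\lambda^{k/2}/k$. Since $\sum_kkf_k^2=-\log(1-\theta_\lambda)$, these projections account for all the limiting variance. Thus, $F_\lambda-\sum_{k\le k_0}f_kC_k\to0$ in $L^2$ when $M\to\infty$ and then $k_0\to\infty$.

The derivative of $F_\lambda$ in $\log\lambda$ at $\lambda_0$ is $d\sqrt c\,X$. The second derivative is the centered version of $\mathrm{Tr}(K-K^2)$, whose $L^2$ norm is $O(1)$. Difference quotients therefore approximate the first derivative in $L^2$, uniformly in $M$.

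Since $\lambda_0f_k'(\lambda_0)=d\sqrt c\,(-\sqrt\theta)^{k-1}$, we obtain $\mathbb E[XC_k]\to k(-\sqrt\theta)^{k-1}$ and $\mathbb EX^2\to\sum_kk\theta^{k-1}$. Consequently, the remainder $D=X-\sum_{k\le k_0}(-\sqrt\theta)^{k-1}C_k$ satisfies

$$
\mathbb ED^2\to\sum_{k>k_0}k\theta^{k-1}.\tag{13}
$$

### B. Uniformity Over All Sets

For $k\ge2$, give each vertex an independent uniform color in $[k]$, and call the coloring $\chi$. Let $H^{ij}$ be the block with rows in $\mathcal S$ of color $i$ and columns of color $j$. Then

$$
C_k(\mathcal S)=\frac{k^{2k}}{(LM)^{k/2}}\,\mathbb E_\chi\,\mathrm{Re}\,\mathrm{Tr}\Big[H^{11}(H^{21})^HH^{22}\cdots H^{kk}(H^{1k})^H\Big].\tag{14}
$$

Indeed, a tuple with distinct row indices and distinct column indices has the required colors with probability $k^{-2k}$. No other tuple can have them. Differentiating (14) twice, and treating $C_1$ directly, gives

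$$
\|\nabla^2D\|\le O_{k_0}\big((1+\|A\|)^{2k_0}/M\big).\tag{15}
$$

Let $D_j$ and $X_j$ be the Hermite components of degree $j$. They agree for $j>2k_0$. The Hessian of $X$ has dimension $O(M^2)$ and norm $O(1/M)$, so

$$
\sum_jj(j-1)\mathbb EX_j^2=\mathbb E\|\nabla^2X\|_F^2=O(1).
$$

It follows that

$$
\mathbb E\|\nabla D\|^2=\sum_jj\,\mathbb ED_j^2\le2k_0\mathbb ED^2+O(1/k_0).
$$

By (13), this is at most $\varepsilon^2$ for any prescribed $\varepsilon>0$, once $k_0$ and then $M$ are large enough.

Apply (G2) with $p=N$, first to $\|\nabla D\|$ and then to $D$. By (G1), the right side of (15) has $L^N$ norm $O_{k_0}(1/M)$. Hence,

$$
\|D\|_{L^N}\le C\sqrt N\big(\varepsilon+O_{k_0}(M^{-1/2})\big).
$$

There are at most $2^N$ sets, so $\mathbb E\max_{\mathcal S}|D(\mathcal S)|\le2\|D\|_{L^N}$. This proves the lemma. ∎

## Appendix E: Proofs of Lemma 4 and Theorem 3

In this appendix, $x,y$ are independent standard real Gaussian vectors with joint law $\mu$. Let $Z=x^TUy$, where $\|U\|\le1$. A *rectangle* is a measurable set $\mathcal X\times\mathcal Y$.

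### A. Unions of Rectangles

**Lemma 6.** *Let $\mathcal F$ be a disjoint union of at most $e^B$ rectangles, and let $p=\mu(\mathcal F)$. For $0<\rho\le1/2$,*

$$
\rho\,\mathbb E[Z\mathbf 1_{\mathcal F}]\le p\log\frac1p+3\rho^2p\Big(B+\log\frac1p\Big).
$$

*Proof.* Put $J=\begin{bmatrix}0&U\\U^T&0\end{bmatrix}$ and $\Sigma=I+\rho J$. Let $\mu_\rho=\mathcal N(0,\Sigma)$. We first show that a rectangle $\mathcal R$ with $\mu(\mathcal R)=e^{-w}$ satisfies

$$
\log\frac{\mu_\rho(\mathcal R)}{\mu(\mathcal R)}\ge\rho\,\mathbb E[Z|\mathcal R]-3\rho^2w.\tag{16}
$$

Draw $\zeta=(g,g')\sim\mu_\rho$. Using (G3) separately on the two sides, couple $g$ to a vector $\tilde x$ and $g'$ to a vector $\tilde y$. Here, $\tilde x$ and $\tilde y$ have the Gaussian laws conditioned on $\mathcal X$ and $\mathcal Y$. The displacement $\Delta=(\tilde x-g,\tilde y-g')$ satisfies $\mathbb E\|\Delta\|^2\le2w$.

The log likelihood ratio of $\mu_\rho$ to $\mu$ is $\ell(\zeta)=\text{const}+\frac12\zeta^T(I-\Sigma^{-1})\zeta$. Data processing gives $I(\tilde x;\tilde y)\le I(g;g')=\mathbb E\ell(\zeta)$. The law $\nu$ of $(\tilde x,\tilde y)$ is supported on $\mathcal R$, so

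$$
\begin{aligned}
-\log\mu_\rho(\mathcal R)\le\mathrm{KL}(\nu\|\mu_\rho)&=w+I(\tilde x;\tilde y)-\mathbb E\ell(\zeta+\Delta)\\
&\le w-\mathbb E\big[\Delta^T(I-\Sigma^{-1})\zeta\big]-\tfrac12\mathbb E\big[\Delta^T(I-\Sigma^{-1})\Delta\big].
\end{aligned}
$$

The cross-covariance of $(I-\Sigma^{-1})\zeta$ with $\zeta$ is $\rho J$, whose diagonal blocks vanish. Each block of $(I-\Sigma^{-1})\zeta$ is therefore independent of the corresponding block of $\Delta$. Thus, the first expectation is zero.

For the second expectation, note that $I-\Sigma^{-1}\succeq\rho J-2\rho^2I$. Conditional independence of the two couplings and (G4) give

$$
\tfrac12\mathbb E[\Delta^TJ\Delta]\ge(\mathbb E\tilde x)^TU(\mathbb E\tilde y)-\rho w=\mathbb E[Z|\mathcal R]-\rho w.
$$

These estimates prove (16). Multiply (16) by $\mu(\mathcal R)$ and sum over the rectangles. The log-sum inequality gives

$$
\sum_{\mathcal R}\mu(\mathcal R)\log\frac{\mu_\rho(\mathcal R)}{\mu(\mathcal R)}\le p\log\frac1p,\qquad\sum_{\mathcal R}\mu(\mathcal R)\log\frac1{\mu(\mathcal R)}\le p\log\frac{e^B}p,
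$$

and the lemma follows. ∎

**Lemma 7.** *Fix $C,\varepsilon>0$. Let $\mathcal E$ be a disjoint union of $e^{o(M^2)}$ rectangles on which $\|x\|,\|y\|\le CM$. Then*

$$
\Pr(\mathcal E,\ |Z|\ge\varepsilon M^{3/2})\le2e^{-N}+e^{-\Omega(M)}\Pr(\mathcal E).
$$

*Proof.* We refine the rectangles using a random sign sketch of the inner product; cf. [30]. Put $t=\varepsilon M^{3/2}/4$ and $r=\lceil\delta M^2\rceil$, where $\delta>0$ is chosen below.

Append one coordinate to $x$ to obtain a vector $\bar x$ of norm $CM$. Let $\bar y=(Uy,0)$. For independent standard Gaussian vectors $g_1,\dots,g_r$, define

$$
\widehat Z=\frac{CM}r\sqrt{\frac\pi2}\sum_{i=1}^r\mathrm{sign}(g_i^T\bar x)\,g_i^T\bar y.
$$

For fixed $(x,y)\in\mathcal E$, this is an average of independent variables with mean $Z$ and sub-Gaussian parameter $O(M^2)$. Hence,

$$
\Pr\nolimits_g(|\widehat Z-Z|\ge t)\le\eta:=2e^{-\Omega(rt^2/M^4)}=e^{-\Omega(M)}.
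$$

Let $\mathcal F=\mathcal E\cap\{\widehat Z\ge3t\}$ and $p=\Pr(\mathcal F)$. For fixed $g_i$, split each rectangle according to the $r$ signs. Given these signs, $\widehat Z$ depends only on $y$. Thus, $\mathcal F$ is a disjoint union of at most $e^{2\delta M^2}$ rectangles for large $M$.

Apply Lemma 6 with $\rho=\sqrt{N/(\delta M^2)}$. Average over the $g_i$, using the concavity of $p\log(1/p)$. If $p\ge e^{-N}$, this gives

$$
\mathbb E[Z\mathbf 1_{\mathcal F}]\le8pM\sqrt{\delta N}\le tp,
$$

provided that $\delta$ is small enough. On the other hand, $\Pr(\mathcal F,Z<2t)\le\eta\Pr(\mathcal E)$, and $|Z|\le C^2M^2$ on $\mathcal E$. Therefore,

$$
\mathbb E[Z\mathbf 1_{\mathcal F}]\ge2tp-O(M^2)\eta\Pr(\mathcal E).
$$

In either case, $p\le e^{-N}+e^{-\Omega(M)}\Pr(\mathcal E)$. Finally, $\Pr(\mathcal E,Z\ge4t)\le p+\eta\Pr(\mathcal E)$. Repeating the argument with $-U$ proves the lemma. ∎

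### B. Proof of Lemma 4

Fix the seed, a set $\mathcal S$ and a coloring $\chi$. Condition on every entry of $H$ outside the blocks $H^{11}$ and $H^{22}$. Let $x$ and $y$ be the standardized real coordinates of these two blocks.

Each of the two blocks occurs exactly once in (14). If the other blocks have norm at most $3\sqrt N$, the real part of the trace equals $(9N)^{k-1}Z_{\mathcal S,\chi}$. Here, $Z_{\mathcal S,\chi}=x^TUy$ for a fixed matrix $U$ with $\|U\|\le1$. If one of the other blocks has larger norm, set $U=0$. On $\mathcal E_0$, we have $\|x\|,\|y\|\le CM$ and

$$
|C_k(\mathcal S)|\le O(1/M)\,\mathbb E_\chi|Z_{\mathcal S,\chi}|.\tag{17}
$$

The blocks $H^{11}$ and $H^{22}$ share no row and no column, so no vertex sees both $x$ and $y$. The inputs that produce any given sequence of published strings therefore form a rectangle.

At most $L+M$ vertices see either block. The strings of all other vertices are determined by earlier strings and the conditioned entries. Thus, there are at most $2^{(L+M)b}=e^{o(M^2)}$ nonempty rectangles.

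Apply Lemma 7 to the event $\{\widehat{\mathcal S}=\mathcal S,\ \|x\|,\|y\|\le CM\}$. Integrate over the conditioned entries and sum over $\mathcal S$. Since the events $\{\widehat{\mathcal S}=\mathcal S\}$ are disjoint,

$$
\Pr\big(\mathcal E_0,\ |Z_{\widehat{\mathcal S},\chi}|\ge\varepsilon M^{3/2}\big)\le2^{N+1}e^{-N}+e^{-\Omega(M)}=e^{-\Omega(M)},
$$

uniformly in $\chi$ and the network.

On $\mathcal E_0$, we have $|Z_{\widehat{\mathcal S},\chi}|=O(M^2)$. Hence, if $\mathbb E_\chi|Z_{\widehat{\mathcal S},\chi}|\ge2\varepsilon M^{3/2}$, a fraction $\Omega(M^{-1/2})$ of the colorings have $|Z_{\widehat{\mathcal S},\chi}|\ge\varepsilon M^{3/2}$. By Markov's inequality, this has probability $e^{-\Omega(M)}$. Equation (17) and a rescaling of $\varepsilon$ complete the proof. ∎

### C. Proof of Theorem 3

The bound in Lemma 4 permits a union bound over $e^{o(M)}$ networks and finitely many values of $k$. Together with Lemma 3, it gives

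$$
X(\widehat{\mathcal S})=C_1(\widehat{\mathcal S})+o(\sqrt M)\tag{18}
$$

simultaneously for all outputs.

The variables $(\|H(n,:)\|^2-M)/\sqrt M$ are i.i.d., have unit variance, and converge in law to $\mathcal N(0,1)$. The sum of the largest $L$ of them is therefore $(e_\kappa+o(1))L$. Hence, $\max_{\mathcal S}C_1(\mathcal S)=(e_\kappa+o(1))\sqrt L$. The upper bound now follows from (18) and Lemma 2(a).

The norm rule attains this maximum. W.h.p., the squared row norms are at most $2M$ and differ pairwise by more than $M^{-3}$. The rule therefore agrees w.h.p. with a network having $b=O(\log M)$. Equation (18) and Lemma 2(b) show that its gain is $1+o(1)$. ∎

## Appendix F: Proof of Theorem 4

Each antenna publishes $O(M)$ bits in Step 2 and one bit in Step 3. The rotated channel is Gaussian and independent of the Haar matrix. The rotation leaves $X$ unchanged and makes the selected set isotropic. We may thus analyze the scan without the rotation and then apply Lemma 2(b).

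The quantization errors are i.i.d. and centered, with finite fourth moment. Their matrix has norm $O(\delta\sqrt M)$ w.h.p. [31]. Consequently, $\|\widehat B_j-B_j\|=O(\delta)$ for every possible accepted set.

### A. The Size of the Scores

Put $a=c\beta$ and $p=\theta q$. Let $1+y(s)$ be the limit of $\mathbb E\,\mathrm{Tr}(R_j^{-1}-sI)^{-1}/M$ for a fixed set of $j$ rows. Equation (6) becomes

$$
s=\frac y{1+y}-\frac{py}{1+ay}.
$$

Write $s_i=1-pa^{i-1}$, and invert this power series. The limits $\mu_k$ of $\mathrm{Tr}\,R_j^k/M$ are

$$
\mu_1=1,\qquad\mu_2=\frac1{s_1},\qquad\mu_3=\frac{s_2}{s_1^3},\qquad\mu_4=\frac{2s_2^2-s_1s_3}{s_1^5}.
$$

By (5) and (6), these limits hold w.h.p. uniformly over all accepted sets, and $Y_j:=\mathrm{Tr}\,R_j-M=O(\sqrt M)$. Since $s_2-as_1=u$ and $s_2^2-s_1s_3=pu^2$,

$$
\frac{\|B_j\|_F^2}M=\frac{s_1^2\mu_4-2as_1\mu_3+a^2\mu_2}{u^2}+o(1)=\frac{1+p}{(1-p)^3}+o(1).\tag{19}
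$$

For the analysis, stop the scan if the current accepted set violates any of these estimates, including the one on $\widehat B_j-B_j$. This decision depends only on rows already scanned, and it has probability $o(1)$.

### B. The Scores Add Up to the Gain

Let $x$ be the next accepted vector, and put $\epsilon_k=x^HR_j^kx-\mathrm{Tr}\,R_j^k$. We have

$$
R_{j+1}^{-1}=R_j^{-1}+\frac\beta{uL}xx^H-\frac\beta LI.
$$

The Sherman–Morrison formula gives

$$
Y_{j+1}-Y_j=\frac\beta L\mathrm{Tr}\,R_j^2-\frac\beta L\cdot\frac{\mathrm{Tr}\,R_j^2+\epsilon_2}{1+\beta(Y_j+\epsilon_1)/L}+O(1/M).
$$

The denominator is at least $u$. Expand it to first order, and use $\mathrm{Tr}\,R_j^2=M/(1-p)+o(M)$. For $V_j=(1-\theta j/L)Y_j$, the leading terms in $Y_j$ cancel:

$$
V_{j+1}-V_j=-\frac{\beta u}L\big(x^HB_jx-\mathrm{Tr}\,B_j\big)+o\Big(\frac{|Y_j|+|\epsilon_1|}M\Big)+O\Big(\frac{M+\epsilon_1^2+\epsilon_2^2}{M^2}\Big).
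$$

For every scanned antenna, accepted or not, $\epsilon_1$ and $\epsilon_2$ have conditional second moment $O(M)$. The errors therefore sum to $o(\sqrt M)$.

We have $V_0=0$ and $\mathrm{Tr}\,K_{\widehat{\mathcal S}}-\beta M=-(1-\beta)Y_L$. If the scan accepts $L$ antennas, it follows that

$$
X(\widehat{\mathcal S})=\frac1{\sqrt{LM}}\sum_{\text{accepted }x}\big(x^HB_jx-\mathrm{Tr}\,B_j\big)+o(\sqrt M).\tag{20}
$$

Each new row is independent of the past. Also, $\|\widehat B_j\|=O(1)$ and $\|\widehat B_j\|_F=\Theta(\sqrt M)$ for small $\delta$. By Lyapunov's central limit theorem, the standardized score in Step 3 is asymptotically $\mathcal N(0,1)$, uniformly over the past. Its acceptance probability exceeds $1/\kappa$ by a constant. The scan therefore accepts $L$ antennas w.h.p.

Replacing $\widehat B_j$ by $B_j$ changes the centered score by $O(\delta\sqrt M)$ in $L^2$. Given the past and acceptance, the summand in (20) thus has mean $(e_\kappa+O(\delta)+o(1))\|B_j\|_F$ and variance $O(M)$. Its deviations from these means form a martingale with total variance $O(M^2)$. By (19) and (20),

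$$
\frac{X(\widehat{\mathcal S})}{e_\kappa\sqrt L}=\alpha(\theta)+O(\delta)+o(1).
$$

Lemma 2(b) gives the claimed gain.

### C. The Beamformer

Return to the original coordinates, and put $A=H_{\widehat{\mathcal S}}/\sqrt L$ and $K=K_{\widehat{\mathcal S}}$. On the selected rows, consider

$$
W=\frac{\tau\lambda_0}{\sqrt L}A(I+\lambda_0A^HA)^{-1},\qquad\tau^2=\Big(1+\frac\varepsilon2\Big)\frac{\sigma^2}d.
$$

Then $H_{\widehat{\mathcal S}}^HW=\tau K$, and

$$
\|W\|_F^2=\frac{\tau^2\lambda_0}{L}\mathrm{Tr}(K-K^2)\to\Big(1+\frac\varepsilon2\Big)P_0.
$$

By (5), (7) and (9), $K_{mm}\to\beta$ and $[K^2]_{mm}\to\beta-d$, uniformly in $m$. The slack in each SINR constraint therefore tends to

$$
\tau^2\beta^2-\gamma\big(\tau^2(\beta-d-\beta^2)+\sigma^2\big)=\gamma(\tau^2d-\sigma^2)=\gamma\sigma^2\varepsilon/2>0.
$$

Step 4 uses the same formula with the quantized matrix in place of $A$. This changes $W$ by $O(\delta/\sqrt M)$ in spectral norm. Hence, $\|W\|_F$ and each row of $H_{\widehat{\mathcal S}}^HW$ change by $O(\delta)$. For small $\delta$, the constraints remain satisfied, and the power is at most $(1+\varepsilon)P^\star$ w.h.p. ∎
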